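\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[small]{titlesec}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Density Balancing with Blind Spots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Park, Hao, Niu and Hu model Hi-C data as $n$ draws from a density $f(x,y)=g(x)f^*(x,y)g(y)$, where $f^*$ is doubly stochastic. For a strictly positive $C^2$ density, they give the rates $n^{-1/4}$ and $n^{-1/3}$ for estimating the bias $g$ by histogram and kernel balancing. We determine the minimax rate when $g$ may vanish. We assume that $f$ has bounded second derivatives, that $f^*$ is bounded above and below, and that $\{g\le t\}$ has measure $O(t^\kappa)$. The rate is $n^{-2\kappa/(3+2\kappa)}$ for $\kappa\le 1/2$ and jumps to $n^{-2/5}(\log n)^{3/5}$ for $1/2<\kappa\le1$. In particular, once a single quadratic zero is allowed, no method improves on the histogram rate $n^{-1/4}$, even at well-covered loci. If $\kappa=1/2$ and $g\ge\eps$, with $\eps\le1/4$, the rate is $\min\{n^{-1/4},\eps^{-3/10}n^{-2/5}\}$. A ridge-regularized matrix balancing algorithm, tuned to the class, attains these rates.
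\end{abstract}

\section{Introduction}
A Hi-C experiment counts contacts between pairs of genomic loci. Some loci are easier to detect than others, and the usual correction is to rescale the count matrix until all rows have the same sum \citep{Imakaev12,Rao14}. The scaling factors then serve as estimates of the visibility, or bias, of each locus.

\citet{Park25} turned this procedure into a nonparametric estimation problem. Their main theorem concerns a strictly positive, twice continuously differentiable contact density. It gives the rate $n^{-1/4}$ for the bias estimated from a histogram and $n^{-1/3}$ for the bias estimated from a kernel density estimator. A principal motivation for the kernel method is the sparsity of Hi-C data.

Sparsity has two sources. One is high resolution, which smoothing can offset. The other is the presence of loci that are nearly invisible to the experiment, which we call blind spots. An asymptotic statement about one strictly positive density does not measure their effect, because the smallest value of the bias is absorbed into the constant. Yet balancing gives the largest weights to the rare contacts with a blind spot, and these weights enter every row sum.

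In this paper, we find the cost of blind spots up to constant factors. We keep the model and the smoothness assumption of \citet{Park25}, require the unbiased density to be bounded above and below, and replace positivity of the bias by a bound on the measure of its sublevel sets. We prove that one quadratic zero limits every estimator to the worst-case rate $n^{-1/4}$, and that zeros of higher order force slower rates. The error occurs at well-covered loci, far from the zero. We then give an algorithm with matching upper bounds. For the classes that allow zeros of order two or more, a version that only averages over bins is already optimal, up to a logarithm at order two. Smoothing therefore cannot improve the minimax exponent there. For quadratic minima we also find the rate as a function of the smallest bias $\eps$. A uniform $n^{-1/3}$ guarantee is possible exactly when $\eps$ is at least of order $n^{-2/9}$.

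\section{Matrix Balancing}
\subsection{Background}
Every positive matrix has a unique doubly stochastic rescaling \citep{Sinkhorn64}, and so does every positive continuous kernel \citep{Nowosad66,BLN94}. In the symmetric case, the scaling can be computed by the square-root iteration studied by \citet{Knight14}.

Apart from \citet{Park25}, the closest statistical results concern random matrices. \citet{Landa22} proves that the scaling factors concentrate around those of the mean matrix when the entries lie between two positive constants. \citet{Duan26} allow sub-exponential entries, including zero counts. Their concentration bounds for the scaling factors still depend on the ratio of the largest to the smallest mean entry, which is unbounded in our problem. Minimax results for entropic optimal transport, such as \citet{Belomestny26}, treat a different experiment, in which the cost is known and the marginals are sampled. We know of no earlier minimax bound for density balancing with a vanishing bias.

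\subsection{Poorly Covered Loci in Hi-C Data}
Hi-C pipelines commonly mask bins with few reads before balancing \citep{Imakaev12}. Our lower bounds apply to every estimator of the original bias, including those that mask bins.

The difficulty resembles weak overlap in causal inference, where large inverse weights slow the estimation of an average \citep{Khan10,Mou23,Dorn25}. In balancing, the weight is the reciprocal of the function being estimated, and it is applied to both ends of every contact. We also use the fact that a smooth nonnegative function is flat where it is small. This goes back to \citet{Glaeser63}; see \citet{PR16} and \citet{RS17} for its role in density estimation and for extensions.

\section{Statistical Model}
We observe $n$ independent pairs $(X_k,Y_k)$ from a density
\begin{equation}\label{eq:model}
f(x,y)=g(x)f^*(x,y)g(y),\qquad (x,y)\in[0,1]^2 .
\end{equation}
The bias $g$ is continuous and nonnegative. The function $f^*$ is symmetric, and $\int f^*(x,y)\,dy=1$ for every $x$. Fix $\kappa\in(0,1]$, $\lambda>1$ and $L,K>0$. Let $\cF_\kappa$ be the class of such densities that satisfy three conditions, where $|\cdot|$ denotes Lebesgue measure.
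\begin{enumerate}[(a)]
\item Smoothness: $f\in C^2$, and its second partial derivatives are bounded by $L$ in absolute value.
\item Bounded interaction: $\lambda^{-1}\le f^*\le\lambda$.
\item Visibility: $|\{x:g(x)\le t\}|\le Kt^\kappa$ for all $t>0$.
\end{enumerate}
As in \citet{Park25}, smoothness is imposed on the observed density $f$. Condition (c) permits a zero of order $1/\kappa$, so $\kappa=1/2$ corresponds to a quadratic zero. We omit $\kappa>1$, since then (a)--(c) force $g$ to be bounded away from zero. We write $\cF_{1/2}(\eps)$ for the subclass of $\cF_{1/2}$ on which $g\ge\eps$.

The minimax risk over a class $\cF$ is
\[
\mathcal R_n(\cF)=\inf_{\hg}\sup_{f\in\cF}\E_f\|\hg-g\|_2 .
\]
Throughout, $c$ and $C$ are positive constants that depend only on $\kappa,\lambda,L,K$ and may change from line to line. The constants in $\asymp$ and the threshold in ``large $n$'' have the same dependence. None of them depends on $\eps$.

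By (c), $g>0$ almost everywhere, so
\begin{equation}\label{eq:fixed}
g(x)=\int_0^1\frac{f(x,y)}{g(y)}\,dy .
\end{equation}
Thus every locus $y$ makes a comparable contribution to $g(x)$, however rarely $y$ is observed.

\section{Balancing Algorithm}
\subsection{Ridge Balancing}
Divide $[0,1]$ into bins of equal width $b$. Let $\iota_x$ be $1/b$ times the indicator of the bin containing $x$. With $(a\otimes a')(x,y)=a(x)a'(y)$, the symmetric histogram is
\[
\hF=\frac1{2n}\sum_{k=1}^n\left(\iota_{X_k}\otimes\iota_{Y_k}+\iota_{Y_k}\otimes\iota_{X_k}\right).
\]
We identify a kernel with its integral operator, so $(\hF a)(x)=\int\hF(x,y)a(y)\,dy$. A step function is a function that is constant on these bins. For a ridge parameter $\tau>0$, we replace \eqref{eq:fixed} by
\begin{equation}\label{eq:ridge}
\hu=\tau+\hF(1/\hu).
\end{equation}
This equation is the quadratic vector equation of random matrix theory on the imaginary axis \citep{AEK19}, and \citet{Qu23} regularize Sinkhorn's algorithm in a similar way. Its solvability is known. We need a version with a cap.

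\begin{lemma}\label{lem:exist}
For every $U\in(\tau,\infty]$, the equation $u=\min\{U,\tau+\hF(1/u)\}$ has a unique positive solution among step functions. The iteration $u\gets\{u\,(\tau+\hF(1/u))\}^{1/2}$ converges to $\hu$ from any step function $u\ge\tau$.
\end{lemma}

The algorithm balances at high resolution and smooths afterwards. Divide $[0,1]$ into $\lceil1/h\rceil$ equal blocks. Let $\Lambda_0$ and $\Lambda_1$ be the orthogonal projections in $L^2[0,1]$ onto the functions that are constant, respectively affine, on each block. Put $G=\lambda^{3/2}(2+L)$.

\begin{algorithm}[h]
\caption{Ridge Balancing}\label{alg}
\begin{algorithmic}[1]
\Require Sample; bin width $b$; ridge $\tau$; bandwidth $h$; projection $\Lambda\in\{\Lambda_0,\Lambda_1\}$
\Ensure Estimate $\hg$ of the bias
\State Form the histogram $\hF$
\State Solve \eqref{eq:ridge} by the iteration of Lemma \ref{lem:exist}
\State \Return $\hg=\Lambda\hu$, truncated to the range $[0,G]$
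\end{algorithmic}
\end{algorithm}

\subsection{Bandwidth Selection}\label{sec:tuning}
We consider three cases, each with a bandwidth $h$ and a target rate $\rho$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|l|l|}
\hline
Case & Class & $h$ & $\rho$\\\hline
I & $\cF_\kappa$, $\ 0<\kappa\le1/2$ & $n^{-1/(3+2\kappa)}$ & $h^{2\kappa}$\\
II & $\cF_\kappa$, $\ 1/2<\kappa\le1$ & $(n\log n)^{-1/5}$ & $h^2\log n$\\
III & $\cF_{1/2}(\eps)$, $\ n^{-1/2}\le\eps\le1/4$ & $(\sqrt\eps/n)^{1/5}$ & $h^2/\sqrt\eps$\\\hline
\end{tabular}
\end{center}
In every case $nh^3\rho=1$, and in Case III also $h^2\le\eps$. With $\nu=\min\{\kappa,1/2\}$, we set
\[
\tau=h^2,\qquad 1/b=\lceil nh^{2+3\nu/2}\rceil .
\]
These choices depend on the class. We do not study data-driven tuning.

\section{Theoretical Results}
We begin with the lower bound. It uses only strictly positive densities and measures the error only on the interval $J=[3/4,1]$, which is well covered.

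\begin{theorem}\label{th:lower}
Let $\lambda>1$, and let $L$ and $K$ exceed a constant that depends only on $\kappa$. In each of Cases I--III, for large $n$ and every estimator $\hg$, the class contains a strictly positive density with $g\ge c$ on $J$ and
\[
\Prob_f\left(\int_J|\hg-g|\ge c\rho\right)\ge\frac18 .
\]
\end{theorem}

Since $\lambda$ may be arbitrarily close to one, the bound holds even when $f^*$ is nearly constant. The next result shows that it is sharp.

\begin{theorem}\label{th:upper}
Run Algorithm \ref{alg} with the parameters of Section \ref{sec:tuning} and $\Lambda=\Lambda_1$. In each of Cases I--III, for large $n$, every density in the class satisfies $\E_f\|\hg-g\|_2\le C\rho$. In Case I, the choice $\Lambda=\Lambda_0$ gives the bound $C\rho$ if $\kappa<1/2$ and $C\rho\log n$ if $\kappa=1/2$.
\end{theorem}

The proof applies to any factorization satisfying (a)--(c), so it also shows that $f$ determines $g$. The main obstacle is that the weighted counts between two poorly covered bins have heavy tails. We first bound the relative error of $\hu$ in $L^2$ by a bounded test function. We then show that the part of this error which spreads to other loci is of second order, apart from a small linear term.

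\begin{corollary}\label{cor}
Let $\lambda,L,K$ be as in Theorem \ref{th:lower}. For large $n$,
\[
\mathcal R_n(\cF_\kappa)\asymp
\begin{cases}
n^{-2\kappa/(3+2\kappa)},&0<\kappa\le1/2,\\
n^{-2/5}(\log n)^{3/5},&1/2<\kappa\le1,
\end{cases}
\]
and, uniformly in $0<\eps\le1/4$,
\[
\mathcal R_n(\cF_{1/2}(\eps))\asymp\min\left\{n^{-1/4},\ \eps^{-3/10}n^{-2/5}\right\}.
\]
\end{corollary}

The corollary combines the two theorems. For $\eps<n^{-1/2}$, it uses the inclusions $\cF_{1/2}(n^{-1/2})\subset\cF_{1/2}(\eps)\subset\cF_{1/2}$.

The exponent for $\cF_\kappa$ never lies strictly between $1/4$ and $2/5$. The jump occurs because an interior zero of a nonnegative $C^2$ function has order at least two. For $\kappa>1/2$, only simple zeros at the endpoints remain, and they cause the logarithm. The second formula shows how far the rate $n^{-1/3}$ of \citet{Park25} can be improved. It can be beaten when $\eps n^{2/9}\to\infty$, and no estimator attains it uniformly when $\eps n^{2/9}\to0$. The latter fact does not contradict their theorem, in which the density is fixed and strictly positive.

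The slow rate also occurs for a fixed density, as soon as positivity of the bias is dropped at one point.

\begin{theorem}\label{th:fixed}
Let $\kappa\le1/2$, and let $\lambda,L,K$ be as in Theorem \ref{th:lower}. For every sequence of estimators $\hg_n$ and every positive sequence $a_n\to0$, there is a single $f\in\cF_\kappa$ with $g(x)\asymp|x-1/2|^{1/\kappa}$ for which $\|\hg_n-g\|_2$ is not $O_P(a_nn^{-2\kappa/(3+2\kappa)})$.
\end{theorem}

\section{Examples}
\subsection{A Single Blind Spot}\label{sec:example}
The exponent $1/4$ has a simple explanation. Consider a square of side $h$ whose rows are well covered and whose columns surround a quadratic zero. Its probability is of order $h^4$, so it is typically empty when $h\ll n^{-1/4}$. After balancing, it carries a fraction of order $h$ of each of its rows. Condition (a) allows its mass to change by a constant factor, which moves $g$ by order $h$ in those rows.

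The following family makes this precise.
\begin{enumerate}
\item Take a continuous density $v\le C$ on $[0,1]$, positive almost everywhere, with $v\ge c$ on $J$. Take finitely or countably many disjoint open intervals $J_j\subset J$, of lengths $h_j$.
\item Take a smooth function $\phi_j$, supported in $J_j$ and odd about its midpoint, with
\[
\int v\phi_j=0,\quad\|\phi_j\|_\infty=1,\quad\|\phi_j\|_1\ge ch_j,\quad\|\phi_j^{(i)}\|_\infty\le Ch_j^{-i}\quad(i=1,2).
\]
To obtain it, rescale a fixed two-dimensional space of odd bump functions and choose an element orthogonal to $v$.
\item For a small constant $\eta$, take continuous functions $0\le\psi_j\le\eta$ that vanish on $J$. If there are infinitely many, require $\|\psi_j\|_\infty\to0$.
\item For signs $\sigma_j\in\{-1,1\}$, put
\begin{equation}\label{eq:family}
k_\sigma=1+\sum_j\sigma_j(\phi_j\otimes\psi_j+\psi_j\otimes\phi_j),\qquad f_\sigma(x,y)=v(x)k_\sigma(x,y)v(y).
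\end{equation}
\end{enumerate}
Changing $\sigma_j$ amounts to reflecting $J_j$ in the kernel $k_\sigma$. This symmetry gives the dependence of the bias on $\sigma$ exactly, although balancing is nonlinear.

\subsection{Smooth Factors}
The densities used for Theorem \ref{th:lower} have bounded second derivatives, but their factors $g$ and $f^*$ need not be bounded in $C^2$. Blind spots remain costly if such bounds are added.

\begin{proposition}\label{prop}
Let $\kappa\le1/2$ and $\lambda>1$, and let $L$ and $K$ exceed a constant that depends only on $\kappa$. On the subclass of $\cF_\kappa$ where $g$ and $f^*$ also have second derivatives bounded by $L$, the minimax risk is at least $cn^{-3\kappa/(1+6\kappa)}$ for large $n$.
\end{proposition}

This still excludes the rate $n^{-1/3}$ when $\kappa<1/3$. We do not prove a matching upper bound for this subclass.

\section{Appendix}
\subsection{Lemmas and Proofs}
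\subsubsection{Proof of Lemma \ref{lem:exist}}
\begin{proof}
Every positive solution satisfies $u\ge\tau$. On this set, consider the map $\log u\mapsto\log(\tau+\hF(1/u))$. The absolute row sums of its Jacobian are
\[
\frac{\hF(1/u)}{\tau+\hF(1/u)}\le\frac{\|\hF1\|_\infty}{\tau^2+\|\hF1\|_\infty}<1 .
\]
It is therefore a contraction in the supremum norm. It remains one after taking the minimum with $\log U$, or after averaging with the identity. Each of these maps preserves the set $\{u\ge\tau\}$, so Banach's fixed point theorem applies.
\end{proof}

\subsubsection{Lemma \ref{lem:test} and Proof}
The second part of the next lemma is Assouad's argument; see \citet[Chapter 2]{Tsybakov09}.

\begin{lemma}\label{lem:test}
Consider the family \eqref{eq:family}, with $\eta$ small enough in terms of $\lambda$.
\begin{enumerate}[(i)]
\item Each $f_\sigma$ is a density of the form \eqref{eq:model} that satisfies (b), and its bias obeys $v/2\le g_\sigma\le2v$. There are numbers $\alpha$ and $\alpha_j\ge\frac12\int\psi_j$, independent of $\sigma$, such that
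\[
g_\sigma=v\,(\alpha+\sigma_j\alpha_j\phi_j)\quad\text{on }J_j .
\]
\item Suppose that $\ell$ of the intervals have the same length $h$ and the same function $\psi_j=\psi$. Suppose that $nh\int v\psi^2\le c_0$, a sufficiently small constant. If the signs are independent and uniform, then every estimator satisfies
\[
\int_J|\hg-g_\sigma|\ge c\,\ell h\int\psi
\]
with probability at least $1/8$ over the signs and the sample.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\int v\phi_j=0$, we have $\iint f_\sigma=1$. The products in \eqref{eq:family} have disjoint supports, so $k_\sigma$ is continuous and $|k_\sigma-1|\le\eta$.

Let $k_+$ be the kernel with all signs positive. Theorem \ref{th:dad} gives a positive continuous $\xi$ with $\xi=k_+(1/\xi)$. Put $\alpha=\int1/\xi$. Then $(1-\eta)\alpha\le\xi\le(1+\eta)\alpha$. Integrating the reciprocals gives $(1+\eta)^{-1}\le\alpha^2\le(1-\eta)^{-1}$, so $|\xi-1|\le C\eta$. Since every $\psi_i$ vanishes on $J$,
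\[
\xi=\alpha+\alpha_j\phi_j\ \text{ on }J_j,\qquad\text{where }\alpha_j=\int\psi_j/\xi .
\]
Let $\pi_\sigma$ reflect each $J_j$ with $\sigma_j=-1$ and fix all other points. This map preserves measure, and $k_\sigma(x,y)=k_+(\pi_\sigma x,\pi_\sigma y)$. Hence $\xi_\sigma=\xi\circ\pi_\sigma$ solves $\xi_\sigma=k_\sigma(1/\xi_\sigma)$ and is therefore continuous. The claims follow with $g_\sigma=v\xi_\sigma$ and $f^*_\sigma=k_\sigma/(\xi_\sigma\otimes\xi_\sigma)$.

(ii) Let $\sigma$ and $\sigma'$ differ only at one of the $\ell$ indices, say $j$. Then
\[
\mathrm{KL}(f_\sigma,f_{\sigma'})\le\iint\frac{(f_\sigma-f_{\sigma'})^2}{f_{\sigma'}}\le\frac8{1-\eta}\int v\phi_j^2\int v\psi^2\le\frac{Cc_0}n .
\]
By Pinsker's inequality, the two laws of the sample are within $1/2$ in total variation. Thus any guess of $\sigma_j$ is wrong with probability at least $1/4$. It follows that, with probability at least $1/8$, at least $\ell/8$ of the guesses are wrong.

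Guess the sign for which $v(\alpha\pm\alpha_j\phi_j)$ is closer to $\hg$ in $L^1(J_j)$. A wrong guess implies $\int_{J_j}|\hg-g_\sigma|\ge\alpha_j\int v|\phi_j|\ge ch\int\psi$. Summing over the wrong guesses proves the claim.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:lower}}
\begin{proof}
Fix a smooth function $0\le\chi\le1$ that equals one on $[0,5/8]$ and zero on $J$. In Case I, put $\eps=h^2$. Define the density $v$ and a function $\Psi_h$ by
\begin{align*}
v(x)&\propto\eps+|x-1/2|^{1/\kappa},&\Psi_h&=\chi\,\frac{h^2}{h^2+v}&&\text{in Cases I and III},\\
v(x)&\propto h+x,&\Psi_h&=\chi\,\frac{h^2}{h+v}&&\text{in Case II}.
\end{align*}
The normalizing constants are bounded above and below, and $v$ is bounded in $C^2$. Direct integration gives $\int\Psi_h\asymp\rho$ in each case, using $h^2\le\eps$ in Case III. Since $v\Psi_h\le h^2$,
\begin{equation}\label{eq:info}
nh\int v\Psi_h^2\le Cnh^3\rho=C .
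\end{equation}
We next check that
\begin{equation}\label{eq:smooth}
\|(v\Psi_h)^{(i)}\|_\infty\le Ch^{2-i},\qquad i=0,1,2 .
\end{equation}
The fixed factor $\chi$ may be ignored. In Cases I and III, the function $V=h^2v/(h^2+v)$ has derivatives
\[
V'=\frac{h^4v'}{(h^2+v)^2},\qquad V''=\frac{h^4v''}{(h^2+v)^2}-\frac{2h^4(v')^2}{(h^2+v)^3}.
\]
Since $1/\kappa\ge2$, we have $(v')^2\le Cv$, and \eqref{eq:smooth} follows. In Case II, $V=h^2v/(h+v)$ has $V'=h^3v'/(h+v)^2$ and $V''=-2h^3(v')^2/(h+v)^3$, which again gives \eqref{eq:smooth}.

Take $\ell=\lfloor1/(4h)\rfloor$ intervals of length $h$, and let $\psi_j=\eta\Psi_h$. The $i$th derivative of $v\phi_j$ is $O(h^{-i})$. By \eqref{eq:smooth} and disjointness of the supports, the second partial derivatives of $f_\sigma$ are bounded by a constant that depends only on $\kappa$. This proves (a).

Lemma \ref{lem:test}(i) gives (b) and $g_\sigma\ge v/2$. The latter implies (c), strict positivity, and $g_\sigma\ge c$ on $J$. In Case III, the normalizing constant of $v$ is $\eps+1/12\le1/3$, so also $g_\sigma\ge\eps$. For small $\eta$, \eqref{eq:info} allows us to apply Lemma \ref{lem:test}(ii). Its probability bound holds on average over $\sigma$, and hence for some $\sigma$.
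\end{proof}

\subsubsection{Proof of Theorem \ref{th:fixed}}
\begin{proof}
We superpose infinitely many scales, as in the individual lower bounds of \citet{Antos00}. Take $v\propto|x-1/2|^{1/\kappa}$ and define $\Psi_h$ as in Case I. The estimates $\int\Psi_h\asymp h^{2\kappa}$, \eqref{eq:info} and \eqref{eq:smooth} remain valid. Choose $n_1<n_2<\cdots$ such that $a_{n_i}\le8^{-i}$ and $h(i):=n_i^{-1/(3+2\kappa)}\le2^{-i-2}$.

Split $J$ into pieces of lengths $2^{-i-2}$, $i\ge1$. In the $i$th piece, place $\lfloor2^{-i-2}/h(i)\rfloor$ intervals of length $h(i)$, each with $\psi_j=2^{-i}\eta\Psi_{h(i)}$. Their total contribution to $f_\sigma$ has $C^2$ norm at most $C2^{-i}$. Hence every $f_\sigma$ belongs to $\cF_\kappa$, and $g_\sigma\asymp v$. Define
\[
p_i(\sigma)=\Prob_{f_\sigma}\left(\|\hg_{n_i}-g_\sigma\|_2\ge c\,4^{-i}h(i)^{2\kappa}\right).
\]
Lemma \ref{lem:test}(ii) gives $\E_\sigma p_i(\sigma)\ge1/8$ for every $i$. By Fatou's lemma applied to $1-p_i$, some $\sigma$ has $\limsup_ip_i(\sigma)\ge1/8$. Since $4^{-i}/a_{n_i}\to\infty$, this density has the required property.
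\end{proof}

\subsubsection{Proof of Proposition \ref{prop}}
\begin{proof}
Let $h=n^{-\kappa/(1+6\kappa)}$ and $v\propto h^{1/\kappa}+|x-1/2|^{1/\kappa}$. Use $\lfloor1/(4h)\rfloor$ intervals of length $h$, with $\psi_j(x)=\eta h^2\omega((x-1/2)/h)$ for a fixed smooth bump $0\le\omega\le1$. Then $k_\sigma$ is bounded in $C^2$. So is $\xi_\sigma=k_\sigma(1/\xi_\sigma)$, and therefore so are $g_\sigma$, $f^*_\sigma$ and $f_\sigma$. Conditions (b) and (c) follow from Lemma \ref{lem:test}(i). Finally, $nh\int v\psi_j^2\le C\eta^2nh^{6+1/\kappa}=C\eta^2$ and $\int\psi_j\asymp\eta h^3$. Lemma \ref{lem:test}(ii) gives the lower bound $ch^3$.
\end{proof}

\subsubsection{Lemmas for Theorem \ref{th:upper}}
From now on, $n$ is large and $f$ belongs to the class of Case I, II or III. Put $p=2\kappa/(2+\kappa)$ in Case I and $p=0.49$ otherwise, so that $p<\nu$. Then
\begin{equation}\label{eq:par}
nh\tau\rho=1,\qquad\tau\le\rho\le n^{-c},\qquad b\le b^{2p}\le\rho,\qquad\min\{nb\tau,\,nb^2\}\ge n^c .
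\end{equation}
Indeed, $h\le n^{-1/5}$ and $nb\tau\asymp h^{-3\nu/2}$. In Case I, $b\le h^{1+\kappa/2}$ and $nb^2\asymp h^{-1-\kappa}$. In the other cases $h^2\le\rho\le h$, so $b\le\rho h^{1/4}\le\rho^{9/8}$ and $nb^2\ge ch^{-1/2}$.

Integrating (c) shows that $\int g^{-p}\le C$ and, for $0<t\le1/2$,
\begin{equation}\label{eq:tail}
\int\min\{1,t/g\}^a\le
\begin{cases}Ct^\kappa,&a>\kappa,\\ Ct^\kappa\log(1/t),&a=\kappa.\end{cases}
\end{equation}
We use this with $a=1$ and $a=1/2$.

Let $m(x)=\int f(x,y)\,dy$, and let $\Pi$ denote averaging over the bins of width $b$. Define
\[
w=\Pi g+\tau,\qquad\theta=\frac{(\log n)^3}{nb},\qquad\Omega=\iint\min\left\{1,\frac\theta{w(x)w(y)}\right\}dx\,dy .
\]

\begin{lemma}\label{lem:approx}
We have $\lambda^{-3/2}g\le m\le\lambda^{3/2}g$ and $g\le G$. Moreover,
\begin{enumerate}[(i)]
\item $\int\tau/w\le\int\tau/(g+\tau)\le C\rho$;
\item $\|\Lambda_1g-g\|_\infty+\|w-g\|_\infty\le C\rho$ and $\|\Lambda_0g-g\|_\infty\le C\int\min\{1,h/\sqrt g\}$;
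\item $\|g/w-1\|_1\le C\rho$;
\item $\Omega\le\rho n^{-c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition (b) and $\iint f=1$ give $\lambda^{-1/2}\le\int g\le\lambda^{1/2}$, and hence the comparison of $m$ with $g$. Since $|m''|\le L$, the density $m$ is within $L/8$ of its chord on $[0,1]$. The chord is nonnegative, so it is at most twice its mean. Thus $m\le2+L$ and $g\le G$.

(i) The first inequality is Jensen's. The second follows from \eqref{eq:tail} in Case I. In Case III it follows from $\int1/g\le\int_0^{1/\eps}Ks^{-1/2}\,ds=2K/\sqrt\eps$.

In Case II, it suffices to prove $m\ge c\delta$, where $\delta(x)=\min\{x,1-x\}$. Since $2\kappa>1$, condition (c) provides a constant $s\in(0,1/2]$ with $|\{m\le2Ls^2\}|<s$. Let $0<x\le1/2$ and $a=\min\{x,s\}$. Taylor's theorem and $m(x-a)\ge0$ give $m'(x)\le m(x)/a+La/2$. Consequently,
\[
m\le2s\,m(x)/a+Ls^2\quad\text{on }[x,x+s].
\]
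By the choice of $s$, this forces $m(x)>Lsa/2\ge Ls^2x$. The case $x\ge1/2$ is symmetric.

(ii) The function $f(\cdot,y)$ lies between $0$ and $Cg(y)$ and has second derivative bounded by $L$. On each block, $\Lambda_1$ reproduces affine functions and is bounded in the supremum norm. Hence
\[
\|\Lambda_1f(\cdot,y)-f(\cdot,y)\|_\infty\le C\min\{g(y),h^2\}.
\]
Divide by $g(y)$ and integrate. By \eqref{eq:fixed} and (i), $\|\Lambda_1g-g\|_\infty\le C\rho$.

Next, Taylor's theorem with a step of length $c\sqrt{g(y)}\le1/2$ toward the farther endpoint gives $|\partial_xf(x,y)|\le C\sqrt{g(y)}$. By \eqref{eq:fixed},
\[
|g(x)-g(x')|\le C\int\min\{1,|x-x'|/\sqrt g\}\le C|x-x'|^{2p}.
\]
Together with \eqref{eq:par}, this proves the other two bounds.

(iii) For $0<t\le\delta(x)$, the inequalities $f(x\pm t,y)\ge0$ imply $|\partial_xf|\le f/t+Lt/2$. Taking $t=\min\{\delta(x),\sqrt f\}$ gives $|\partial_xf|\le C(\sqrt f+f/\delta(x))$ wherever $f>0$. Define
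\[
s(x,y)=\min\left\{1,\ \frac b{\sqrt{g(x)g(y)}}+\frac b{\delta(x)}\right\},\qquad\bar s(x)=\int s(x,y)\,dy .
\]
For $|x-x'|\le b$, we have
\[
|f(x',y)-f(x,y)|\le Cs(x,y)\{f(x,y)+f(x',y)\}.
\]
This is trivial if $s(x,y)=1$. Otherwise it follows from Taylor's theorem, the derivative bound, and $b^2\le Cs(x,y)f(x,y)$.

Dividing by $g(y)$ and integrating gives $|g(x')-g(x)|\le C\bar s(x)\{g(x)+g(x')\}$. Averaging over $x'$ in the bin of $x$ yields $(\Pi g-g)_+\le C\bar s\,\Pi g$. Since $g-\Pi g$ has mean zero on each bin,
\[
\int\frac{|g-\Pi g|}w=2\int\frac{(\Pi g-g)_+}w\le C\int\bar s\le Cb^{2p}\left\{\Big(\int g^{-p}\Big)^2+\int\delta^{-2p}\right\}\le C\rho .
\]
Adding $\int\tau/w$ proves (iii).

(iv) By Jensen's inequality, $\Omega\le\theta^p(\int w^{-p})^2\le C\theta^p$. Also $\theta\asymp h^{2+3\nu/2}(\log n)^3$. In Case I, this gives $\Omega\le C\rho h^{p\kappa/2}(\log n)^3$. In the other cases, we also use $\Omega\le\theta(\int1/w)^2\le C\theta\rho^2h^{-4}$. The geometric mean of the two bounds is $C\rho h^{-2}\theta^{(1+p)/2}$. This suffices because $\frac{11}8(1+p)>2$.
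\end{proof}

We now rescale by $w$. Let $F=\E\hF$, and define
\[
S=\frac F{w\otimes w},\qquad\hS=\frac{\hF}{w\otimes w},\qquad d=\frac\tau w,\qquad\beta=d+S1-1,\qquad\gamma=\frac1{2\lambda}.
\]
Here $S1$ is the operator $S$ applied to the constant function $1$. The next lemma uses a Doeblin-type minorization.

\begin{lemma}\label{lem:gap}
We have $\|\beta\|_\infty\le C\rho$ and $I+S\succeq\gamma I$ on $L^2[0,1]$. The operator $Q=S(I+S)^{-1}$ has a step kernel bounded by $C$.
\end{lemma}

\begin{proof}
Let $z=g/w$ and $q=\Pi z=1-d$, and let $P$ be the operator with kernel $f^*$. Then $S1=\Pi(z\,Pz)$ and $P1=1$, so $\beta=\Pi(z\,P(z-1))$. Hence $|\beta|\le\lambda\|z-1\|_1\le C\rho$.

By (b), $\lambda^{-1}q\otimes q\le S\le\lambda$ pointwise. Also $0\le q\le1$ and $\int q\ge1-C\rho$. The symmetric nonnegative kernel $S-\lambda^{-1}q\otimes q$ therefore has row integrals
\[
q\Big(1-\lambda^{-1}\int q\Big)+\beta\le1-\gamma .
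\]
By Schur's test, its operator norm is at most $1-\gamma$. Since $q\otimes q\succeq0$, we obtain $I+S\succeq\gamma I$. Finally, $Q=S-S(I+S)^{-1}S$ has a step kernel bounded by $\lambda+\lambda^2/\gamma$.
\end{proof}

Write $\hS-S=N_1+N_2$, where $N_1$ is the restriction of $\hS-S$ to $\{w\otimes w\ge\theta\}$. For either choice of $\Lambda$, define the operator $M$ and the random variable $W$ by
\[
Ma=\Lambda(\hF-F)(a/w),\qquad W=\|\beta\|_2^2+\|N_11\|_2^2+\|QN_1\|_{\mathrm{HS}}^2+\|N_2\|_1 .
\]
Here $\|N_2\|_1=\iint|N_2|$, and HS denotes the Hilbert--Schmidt norm. Put $t_n=1/\log n$.

\begin{lemma}\label{lem:noise}
We have $\E W\le\rho n^{-c}$ and $\E\|QN_11\|_2^2+\E\|M1\|_2^2\le C\rho^2$. There is an event $\mathcal E$ with $\Prob(\mathcal E^c)\le C\rho$ on which
\begin{gather}
W\le t_n^2,\qquad\|N_1\|_{\mathrm{op}}\le\gamma/2,\qquad\|M\|_{\mathrm{op}}\le\sqrt\rho\,\log n,\label{eq:E1}\\
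\hF\le C,\qquad\tau+\hF1\ge cw,\qquad\hF(1/w)\le C,\qquad\hF(\ind_{\{w<t_n\}}/w)\le Ct_n^p .\label{eq:E2}
\end{gather}
The inequalities in \eqref{eq:E2} hold pointwise.
\end{lemma}

\begin{proof}
\emph{Moments.} For any step kernel $A$, the integral $\iint A\hF$ is an average of $n$ independent terms, and
\begin{equation}\label{eq:var}
\operatorname{Var}\Big(\iint A\hF\Big)\le\frac1n\iint A^2F .
\end{equation}
Let $A_1=\ind_{\{w\otimes w\ge\theta\}}/(w\otimes w)$. Then $N_1$ is the pointwise product $A_1(\hF-F)$, and $\iint A_1^2F\le\lambda\Omega/\theta$. For a deterministic step function $a$ with $|a|\le C$, \eqref{eq:var} gives
\[
\E\|N_1a\|_2^2\le\frac{C\Omega}{nb\theta}\le C\Omega,\qquad\E\langle a,N_11\rangle^2\le\frac{C\Omega}{n\theta}\le Cb\Omega\le C\rho^2 .
\]
Apply these bounds with $a=1$ and with $a=Q(x,\cdot)$, and integrate over $x$. Also $\E\|N_2\|_1\le2\lambda|\{w\otimes w<\theta\}|\le2\lambda\Omega$. This proves $\E W\le C(\rho^2+\Omega)\le\rho n^{-c}$ and the bound on $QN_11$.

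The kernel of $\Lambda$ is bounded by $C/h$, and $\|\Lambda(x,\cdot)\|_2^2\le C/h$. Since $F(x,y)\le Cw(y)$, applying \eqref{eq:var} with $A=(\Pi\Lambda(x,\cdot))\otimes(1/w)$ gives
\[
\E\|M1\|_2^2\le\frac C{nh}\int\frac1w\le\frac{C\rho}{nh\tau}=C\rho^2 .
\]

\emph{Operator norms.} Let $\Gamma$ be an orthogonal projection with $\|\Gamma\iota_x\|_2^2\le D$ for all $x$. For a step kernel $A$, define the rank-one operator $Z(x,y)=A(x,y)(\Gamma\iota_x)\otimes\iota_y$. The composition of $\Gamma$ with the pointwise product $A\hF$ is
\[
\frac1{2n}\sum_k\{Z(X_k,Y_k)+Z(Y_k,X_k)\}.
\]
We have $\|Z\|_{\mathrm{op}}\le\|A\|_\infty\sqrt{D/b}$. For a unit vector $a$,
\[
\E\|Z(X_1,Y_1)a\|_2^2\le D\sup_y\int A^2F\,dx,\qquad\E\|Z(X_1,Y_1)^*a\|_2^2\le\frac1b\sup_x\int A^2F\,dy .
\]
Symmetrizing and centering do not increase these second moments. Thus Theorem \ref{th:bern} applies to the centered sum with $H=2\|A\|_\infty\sqrt{D/b}/n$, and with $\Sigma$ equal to $1/n$ times the larger of the two bounds. The dimensions below are at most $n$.

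For $N_1$, take $\Gamma=\Pi$, $D=1/b$ and $A=A_1$. Since $A_1^2F\le\lambda/\theta$, both $H$ and $\Sigma$ are at most $C(\log n)^{-3}$.

For $M$, take $\Gamma=\Lambda$, $D=C/h$ and $A(x,y)=1/w(y)$. Since $A^2F\le C/w(y)$,
\[
\Sigma\le C\max\left\{\frac1{nh\tau},\frac\rho{nb\tau}\right\}\le C\rho,\qquad H^2\le\frac C{(nh\tau)(nb\tau)}\le C\rho n^{-c}.
\]
Each operator bound in \eqref{eq:E1} therefore fails with probability at most $2n\exp(-c\log^2n)$.

\emph{Pointwise bounds.} The quantities $\hF$, $\hF1$, $\hF(1/w)$ and $\hF(\ind_{\{w<t_n\}}/w)$ are sums of independent nonnegative terms. The terms are bounded by $1/(nb^2)$, $1/(nb)$, $1/(nb\tau)$ and $1/(nb\tau)$, respectively. The means satisfy
\[
F\le C,\quad F1=\Pi m\ge c\,\Pi g,\quad F(1/w)\le C,\quad F(\ind_{\{w<t_n\}}/w)\le C|\{w<t_n\}|\le Ct_n^p .
\]
Apply \eqref{eq:scalar} with $s=1$, $\tau/2$, $1$ and $t_n^p$, respectively. By \eqref{eq:par} and a union bound over the bins, \eqref{eq:E2} fails with probability at most $1/n$.

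Finally, Markov's inequality gives $\Prob(W>t_n^2)\le\rho$. Since $1/n\le\rho$, the lemma follows.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:upper}}
\begin{proof}
We work on the event $\mathcal E$. Fix a constant $C_1\ge1$ that bounds both $w$ and $\hF(1/w)$, and put $U=2C_1+1$. Let $u$ be the capped solution in Lemma \ref{lem:exist}. Define
\[
r=w/u,\qquad e=r-1,\qquad\zeta=d+\hS1-1=\beta+N_11+N_21 .
\]
Since $u\le U$, \eqref{eq:E2} gives $\tau+\hF(1/u)\ge cw/U$. Also $U>w$. Hence $0<r\le R$ for a constant $R\ge1$.

\emph{Step 1: the relative error.} Let $T=(r-1)/(r+1)$, so that $|T|\le1$. The function
\[
r(d+\hS r)=\{\tau+\hF(1/u)\}/u
\]
equals one where $u<U$. Where $u=U$, it is at least one and $T<0$. Therefore $\int T\{r(d+\hS r)-1\}\le0$. By symmetry of $\hS$, this reads
\[
\int d\,Te+\frac12\iint\hS(x,y)\{T(x)+T(y)\}\{r(x)r(y)-1\}\,dx\,dy\le-\int\zeta T .
\]
We have $Te\ge T^2$ and
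\[
r(x)r(y)-1=\tfrac12\{1+r(x)\}\{1+r(y)\}\{T(x)+T(y)\}.
\]
The left side is thus at least
\[
\int d\,T^2+\frac14\iint\hS(x,y)\{T(x)+T(y)\}^2\,dx\,dy\ge\frac12\int(1+\zeta)T^2+\frac12\langle T,\hS T\rangle .
\]
It follows that $\langle T,(I+\hS)T\rangle\le3\int|\zeta T|$. By Lemma \ref{lem:gap} and \eqref{eq:E1},
\[
\frac\gamma2\|T\|_2^2-\|N_2\|_1\le3\left(\|\beta\|_2+\|N_11\|_2\right)\|T\|_2+3\|N_2\|_1 .
\]
Since $|e|\le(R+1)|T|$, we conclude that
\begin{equation}\label{eq:l2}
\|e\|_2^2\le CW .
\end{equation}

\emph{Step 2: the cap is inactive.} By \eqref{eq:l2}, $|\{r>2\}|\le Ct_n^2$. Split this set according to whether $w<t_n$. Then \eqref{eq:E2} gives
\[
\tau+\hF(1/u)=\tau+\hF(r/w)\le\tau+2C_1+CR\,(t_n^p+t_n)<U .
\]
Hence $u=\hu$, and $r(d+\hS r)=1$ everywhere.

\emph{Step 3: the error passed to other loci.} The last identity is $(1+e)(1+\zeta+\hS e)=1$. Rearranging it gives
\[
(I+S)e=-N_11-N_1e-\Delta,\qquad\Delta=\beta+N_2r+e\zeta+e\,\hS e .
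\]
By \eqref{eq:l2},
\[
\|e\zeta\|_1\le\|e\|_2\left(\|\beta\|_2+\|N_11\|_2\right)+R\|N_2\|_1\le CW .
\]
Since $\hS$ is symmetric and nonnegative, and $\hS1\le1+|\zeta|$,
\[
\|e\,\hS e\|_1\le\int e^2\,\hS1\le\|e\|_2^2+R\|e\zeta\|_1\le CW .
\]
Thus $\|\Delta\|_1\le C(\rho+W)$. Now apply $Q=S(I+S)^{-1}$. Its kernel is bounded, so $\|Q\Delta\|_2\le C\|\Delta\|_1$. Moreover, $\|QN_1e\|_2\le\|QN_1\|_{\mathrm{HS}}\|e\|_2\le CW$. Therefore
\begin{equation}\label{eq:second}
\|Se\|_2\le\|QN_11\|_2+C(\rho+W).
\end{equation}

\emph{Step 4: smoothing.} Equation \eqref{eq:ridge} can be written as
\[
\hu=w(1+\beta)+w\,Se+(\hF-F)(r/w).
\]
Consequently,
\[
\Lambda\hu-\Lambda g=\Lambda(w-g+w\beta+w\,Se)+M1+Me .
\]
By Lemmas \ref{lem:approx} and \ref{lem:gap}, together with \eqref{eq:E1}, \eqref{eq:l2} and \eqref{eq:second},
\[
\|\Lambda\hu-\Lambda g\|_2\le C\left(\rho+W+\|QN_11\|_2+\|M1\|_2+\sqrt{\rho W}\log n\right)\quad\text{on }\mathcal E .
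\]
By Lemma \ref{lem:noise}, the right side has expectation at most $C\rho$. Truncation to $[0,G]$ does not increase the error, and the event $\mathcal E^c$ contributes at most $G\,\Prob(\mathcal E^c)\le C\rho$. Hence
\[
\E\|\hg-g\|_2\le C\rho+\|\Lambda g-g\|_2 .
\]
Lemma \ref{lem:approx}(ii) completes the proof for $\Lambda_1$. For $\Lambda_0$, combine it with \eqref{eq:tail} at $a=1/2$ and $t=h^2$.
\end{proof}

\subsection{Classical Results}
The first result is the existence theorem for symmetric kernel scaling \citep{Nowosad66,BLN94}. The second is the matrix Bernstein inequality \citep[Theorem 1.6]{Tropp12}.

\begin{theorem}\label{th:dad}
Let $k$ be continuous, symmetric and strictly positive on $[0,1]^2$. There is a positive continuous function $\xi$ such that $\xi(x)=\int_0^1k(x,y)/\xi(y)\,dy$ for all $x$.
\end{theorem}

\begin{theorem}\label{th:bern}
Let $Z_1,\dots,Z_n$ be independent, centered $d_1\times d_2$ random matrices with $\|Z_k\|_{\mathrm{op}}\le H$. Suppose that $\sum_k\E Z_kZ_k^*$ and $\sum_k\E Z_k^*Z_k$ have operator norm at most $\Sigma$. Then, for $t>0$,
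\[
\Prob\left(\Big\|\sum_kZ_k\Big\|_{\mathrm{op}}\ge t\right)\le(d_1+d_2)\exp\left(-\frac{t^2/2}{\Sigma+Ht/3}\right).
\]
\end{theorem}

In particular, let $V$ be a sum of independent random variables with values in $[0,H]$. Then $\operatorname{Var}V\le H\,\E V$, and for $s>0$,
\begin{equation}\label{eq:scalar}
\Prob\left(|V-\E V|\ge\tfrac12\E V+s\right)\le2\exp\{-s/(5H)\}.
\end{equation}

\end{document}
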